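# Agnostic Density Estimation in Total Variation via Few Rounds of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many empirical risk minimizations over a class of densities are needed to estimate an arbitrary density, in total variation, nearly as well as the best member of the class. For a bounded class and a sample of size $n$, we show that $\mathcal O(\log\log n)$ minimizations attain the optimal approximation factors up to any fixed slack: $2$ for an unrestricted estimator and $3$ for a proper one. With only $r$ rounds, a misspecification error $\eta$ is amplified to $\eta^{1-2^{-r}}$, up to a logarithmic factor. Both the number of rounds and the exponent are optimal. The lower bound allows arbitrary randomized criteria and many of them per round, and it holds even when all densities lie between $1/2$ and $3/2$.

## 1 Introduction

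Let $(\mathcal X,\mathfrak F,\mu)$ be a probability space, and let $X_1,\dots,X_n$ be independent with a common density $f$ with respect to $\mu$. Nothing is assumed about $f$. The candidates for approximating $f$ form a finite class $\mathcal Q$ of densities, bounded by a known $W\ge1$. On a finite domain with uniform $\mu$, one can always take $W=|\mathcal X|$.

We write $\|\cdot\|$ for the $L_1(\mu)$ norm, so that $\|f-q\|$ is twice the total variation distance, and we set
$$\mathrm{opt}=\min_{q\in\mathcal Q}\|f-q\|.$$
Let $V\le\log_2|\mathcal Q|$ be the VC dimension of the subgraphs $\{(x,z):z<q(x)\}$, $q\in\mathcal Q$.

A large class is usually accessed by optimizing an objective over it. The following definition counts these optimizations.

**Definition 1.** A *procedure with $r$ rounds and width $k$* sees the sample and a random seed, but not $\mathcal Q$. In each round it chooses at most $k$ real-valued criteria $\Phi$ on the set of densities, as measurable functions of everything it has seen. For each criterion it receives a maximizer of $\Phi$ over $\mathcal Q$, with ties broken by a fixed ordering of $\mathcal Q$. After $r$ rounds it outputs a density $\hat f$.

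Maximum likelihood, least squares and their penalized versions have $r=k=1$.

### 1.1 Oracle inequalities in total variation

Our interest is in guarantees of the form
$$\|f-\hat f\|\le C\cdot\mathrm{opt}+\text{(statistical error)}.\tag{1}$$
The minimum distance estimate of Yatracos (1985) achieves $C=3$. Bousquet et al. (2019) proved that $3$ is optimal when $\hat f$ must belong to $\mathcal Q$, and that $C=2$ is attainable otherwise. No estimator improves on $2$ (Chan et al., 2014).

These estimators compare members of $\mathcal Q$ with one another, so their objectives depend on the whole class. The familiar criteria that score each candidate separately do not satisfy (1). Devroye and Lugosi (2001, Ch. 6) show this for likelihood and least squares, and Aiyer et al. (2026) show a corresponding failure for perplexity. This leaves open whether a few well-chosen risk minimizations can replace the comparisons, and how many are needed.

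### 1.2 Main contributions

We answer both questions.

1. With $r$ rounds of width one, the error is at most of order $\{\log(nW)(\mathrm{opt}+\text{statistical error})\}^{1-2^{-r}}$ (Theorem 5).
2. For fixed $\alpha>0$, a total of $\mathcal O(\log\log(nW))$ maximizations yields (1) with $C=2+\alpha$, and with $C=3+\alpha$ for an estimate in $\mathcal Q$ (Theorem 6). This number does not depend on $\mathcal Q$.
3. Every $r$-round procedure has error at least of order $\eta^{1-2^{-r}}/r$ on some instance with $\mathrm{opt}\le\eta$, whatever the sample size (Theorem 7).

For bounded classes, the round complexity of (1) is therefore $\Theta(\log\log n)$ for every $C>2$. When polylogarithmic factors are tolerated, we determine it up to an additive constant (Corollary 8).

### 1.3 Relevant literature

Bousquet et al. (2021) obtain the factor $2$ with nearly optimal sample size. Fast selection algorithms, such as those of Aliakbarpour et al. (2024) and Aamand et al. (2026), work with an explicit list of candidates. Our access model is analogous to that of Hazan and Koren (2016). On a finite domain, the standard multiplicative weights argument (e.g., Hardt et al., 2012) can be run in this model and reaches additive error $\varepsilon$ after $\mathcal O(\varepsilon^{-2}\log W)$ calls. For a slack $\alpha$ in the factor, Theorem 6 makes the dependence on the accuracy doubly logarithmic.

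For Hellinger loss, $\rho$-estimators achieve a constant factor by min–max optimization (Baraud et al., 2017). Rohatgi et al. (2025) ask how far simpler objectives can go under misspecification, and they prove a barrier for token-wise losses. In total variation, Gopi et al. (2020) obtain a square-root dependence on $\mathrm{opt}$ from a likelihood computed after a class-dependent flattening. This agrees with our exponent for $r=1$.

Our proofs use several existing ideas.

- The first criterion applies the $h$-lifted likelihood of Chiu Chong et al. (2024), and its Bregman representation, to signed residuals.
- The second is an excess mass (Müller and Sawitzki, 1991). Its thresholds are chosen by probabilistic bisection (Horstein, 1963; Burnashev and Zigangirov, 1974).
- We obtain the factor $2$ by finding a density that is as close as $f$ to every candidate, as did Bousquet et al. (2019).
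- The lower bound uses a layered instance, as in Balkanski and Singer (2018). It also uses the linear regression property of the beta–binomial pair (see Diaconis et al., 2008) and reverse hypercontractivity (Mossel et al., 2013).

### 1.4 Organization of paper

Section 2 introduces the criteria, Section 3 states the results, and Section 4 describes the estimators. The main proofs are in Appendix A. Appendices B, C and D contain remarks, auxiliary proofs and the two standard inequalities that we quote.

## 2 The lifted residual likelihood and its properties

Throughout, $n\ge4$, $h=1/n$ and $\Lambda=\log(1+nW)\ge1$. For $u\in\mathbb R$, put
$$\lambda(u)=\operatorname{sgn}(u)\log(1+|u|/h),\qquad \chi(u)=|u|-h|\lambda(u)|.$$
The function $\lambda$ is an increasing bijection of $\mathbb R$ that maps $[-W,W]$ onto $[-\Lambda,\Lambda]$.

**Definition 2.** Let $P$ be a probability measure, let $g:\mathcal X\to[0,W]$, and let $\tau:\mathcal X\to\mathbb R$ be bounded. The *lifted residual likelihood* with center $g$ and the *excess mass* with threshold $\tau$ are
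$$L_g(q;P)=\int\lambda(q-g)\,\mathrm dP-\int\{g\,\lambda(q-g)+\chi(q-g)\}\,\mathrm d\mu,$$
$$E_\tau(q;P)=P(q>\tau)-\int_{\{q>\tau\}}\tau\,\mathrm d\mu .$$
We omit $P$ when it is the law with density $f$.

Up to an additive constant, $L_0(q)=\int(f+h)\log(q+h)\,\mathrm d\mu$. This is the lifted likelihood of Chiu Chong et al. (2024) with a small constant lift.

### 2.1 The associated Bregman divergence

Since $\lambda'(v)=1/(h+|v|)$ and $\chi'(v)=v\lambda'(v)$,
$$\{u\lambda(u)-\chi(u)\}-\{u\lambda(v)-\chi(v)\}=\int_u^v\frac{z-u}{h+|z|}\,\mathrm dz=:d(u,v).\tag{2}$$
The curvature of $d$ is large where the residual is small. A better center therefore gives a more discriminating criterion.

**Proposition 3.** Let $\bar f=\min(f,W)$, and let $g,q,\hat q$ take values in $[0,W]$. If $L_g(\hat q)\ge L_g(q)-\Lambda\zeta$, then
$$\|\bar f-\hat q\|^2\le2\Lambda\,(2\|f-q\|+\zeta)\,\big(h+\|\bar f-g\|+\|\bar f-\hat q\|\big).$$

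*Proof.* See Appendix C.1. ∎

### 2.2 Empirical versions

A procedure with $R\le n$ rounds splits the sample into $R$ blocks of size $\lfloor n/R\rfloor$. In round $t$ it uses the empirical measure $P_t$ of the $t$th block. For $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0\ge2$, put
$$\zeta_R=C_0\sqrt{\frac{R\{V+\log(2R/\delta)\}}{n}}\ \ge h .$$

**Proposition 4.** Suppose that each round $t\le R$ maximizes at most $R$ criteria $L_g(\cdot;P_t)$ or $E_\tau(\cdot;P_t)$, with $g$ and $\tau$ determined by earlier rounds. With probability at least $1-\delta$, every answer $\hat q$ satisfies, respectively,
$$L_g(\hat q)\ge\max_{\mathcal Q}L_g-\Lambda\zeta_R\qquad\text{or}\qquad E_\tau(\hat q)\ge\max_{\mathcal Q}E_\tau-\zeta_R .$$

*Proof.* See Appendix C.2. ∎

## 3 Main results

The algorithms below are given in Section 4. Neither needs to know $\mathrm{opt}$, $V$ or $\delta$.

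**Theorem 5.** Let $1\le r\le n$. Algorithm 1 has $r$ rounds and width one. With probability at least $1-\delta$, its output $g_r\in\mathcal Q$ satisfies
$$\|f-g_r\|\le5\,\{2\Lambda(2\,\mathrm{opt}+\zeta_r)\}^{1-2^{-r}}.$$

**Theorem 6.** Let $\alpha\in(0,1]$. Algorithm 2 has $R=\mathcal O(\alpha^{-3}\log(\Lambda/\alpha))$ rounds and width $\mathcal O(1/\alpha)$. If $n\ge R$, it returns a density $\hat f$ and a member $\hat q\in\mathcal Q$ such that, with probability at least $1-\delta$,
$$\|f-\hat f\|\le(2+\alpha)\,\mathrm{opt}+3\zeta_R,\qquad \|f-\hat q\|\le(3+\alpha)\,\mathrm{opt}+6\zeta_R .$$

In the next two results, $\mu$ is Lebesgue measure on $[0,1]$.

**Theorem 7.** There are absolute constants $c,C>0$ with the following property. Let $r,k\ge1$ and $0<\eta\le8^{-2^r}$. There is an integer $N=N(r,k,\eta)$ with
$$\log N\le C\eta^{-2}\log^5(1/\eta)\log(2k)$$
such that, for every $n$ and every procedure with $r$ rounds and width $k$, there are a density $f$ and an ordered class $\mathcal Q$ of $N$ densities for which $\mathrm{opt}\le\eta$ and
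$$\mathbf P\Big(\|f-\hat f\|\ge\frac cr\,\eta^{1-2^{-r}}\Big)\ge0.9 .$$
The density $f$ and all members of $\mathcal Q$ take values in $[1/2,3/2]$.

Since $N$ does not depend on $n$, this error persists after the statistical error has vanished.

**Corollary 8.** Fix $W\ge3/2$, $p\ge3$ and $\sigma\in(0,1]$. Consider procedures of width at most $n$ that guarantee, for all $f$ and $\mathcal Q$ and with probability at least $1/2$,
$$\|f-\hat f\|\le(\log n)^p\Big\{\mathrm{opt}+\sqrt{\log(2|\mathcal Q|)/n}\Big\}^{\sigma}.\tag{3}$$

(i) For fixed $r$, such $r$-round procedures exist for all large $n$ if and only if $\sigma\le1-2^{-r}$.

(ii) For $\sigma=1$, the least possible number of rounds is $\log_2(\log n/\log\log n)+\mathcal O(1)$.

For fixed $\alpha$ and large $n$, the guarantee of Theorem 6 implies (3) with $\sigma=1$. Its number of rounds is therefore of optimal order.

## 4 Estimation procedures

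### 4.1 Recentering

**Algorithm 1.** Set $g_0=0$. For $t=1,\dots,r$, let $g_t$ maximize $L_{g_{t-1}}(\cdot;P_t)$ over $\mathcal Q$. Return $g_r$.

### 4.2 Pointwise bisection

Recentering leaves a factor of order $\Lambda$. To remove it, we run a bisection for the value of the density at every point $x$. One maximization supplies an answer, possibly wrong, to all of these searches at once.

**Algorithm 2.** Set
$$J=\lceil60/\alpha\rceil,\quad\beta=1/J,\quad r_1=\lceil\log_2\log_2n\rceil,\quad T=\lceil J^3\log(12J^2\Lambda^2)\rceil,$$
and let $I=[-\Lambda-1,\Lambda+1]$. There are $R=r_1+T+1$ rounds.

*Step 1 (center).* Run $r_1$ rounds of Algorithm 1, and call the result $g$.

*Step 2 (search).* Do the following in parallel for $\rho=i\beta$, $i=1,\dots,J-1$. At each $x$, let $w_1(x,\cdot)$ be the uniform density on $I$. For $t=1,\dots,T$:

- let $y_t(x)$ be the median of $w_t(x,\cdot)$, and put $\tau_t=g+\lambda^{-1}(y_t)$;
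- let $q_t$ maximize $E_{\tau_t}(\cdot;P_{r_1+t})$ over $\mathcal Q$, and put $s_t=\mathbf 1\{q_t>\tau_t\}-\rho$;
- put $w_{t+1}(x,y)=w_t(x,y)\{1+\beta s_t(x)\operatorname{sgn}(y-y_t(x))\}$.

*Step 3 (trim and average).* For each $i$ and $x$, give round $t$ the mass $|s_t|$. Put $S=\sum_t|s_t|$ and $j=(1/2-\beta)S$. Go through the rounds with $s_t>0$ in decreasing order of $y_t$, and retain their mass until the total is $j$, splitting the last round if necessary. Do the same for the rounds with $s_t<0$, in increasing order of $y_t$. Ties are broken by $t$. Let $\omega_t\in[0,1]$ be the retained fraction of round $t$, and define
$$f_i=\Big(\frac{\sum_t\omega_t\tau_t}{\sum_t\omega_t}\Big)_+,\qquad \xi_i=1-\int f_i\,\mathrm d\mu .$$

*Step 4 (normalize).* If $\xi_1\ge0$, let $\hat f=f_1+\xi_1$. Otherwise, if $\xi_{J-1}\le0$, let $\hat f=f_{J-1}/(1-\xi_{J-1})$. Otherwise, choose $i$ with $\xi_i<0\le\xi_{i+1}$, and let $\hat f$ be the convex combination of $f_i$ and $f_{i+1}$ that integrates to one.

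*Step 5 (project).* Let $\hat q$ maximize $-\|q-\hat f\|$ over $\mathcal Q$.

Lemma 9 shows that Step 3 is well defined.

## 5 Conclusion

No fixed number of risk minimizations gives a constant approximation factor in total variation. Each further round takes the square root of the best attainable factor, up to logarithms. After $\Theta(\log\log n)$ rounds, risk minimization comes arbitrarily close to the optimal factors $2$ and $3$. The best dependence of the number of rounds on the slack $\alpha$ remains open.

## Appendix A. Proofs of main results

### A.1 Preliminaries

The three lemmas below are proved in Appendix C. The first concerns Algorithm 2 and holds for any sequence of answers.

**Lemma 9.** Let $\gamma=\beta^2/(3\Lambda)$. For each $\rho$ and $x$, the rounds with $s_t>0$ and the rounds with $s_t<0$ each have total mass greater than $j$. Moreover:

(a) $\sum_t(1-\omega_t)\le5\beta T$;

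(b) $\sum_t\omega_ts_t(z-\tau_t)\le\gamma\sum_t\omega_t(h+|\tau_t-g|)$ for every real $z$.

The second is a reverse hypercontractive inequality of the type studied by Mossel et al. (2013). We write $\mathcal L$ for a law.

**Lemma 10.** Let $(U_c,D_c)$, $c\le K$, be independent pairs such that $\mathcal L(D_c\mid U_c)\ge\epsilon\,\mathcal L(D_c)$ almost surely, where $\epsilon\in(0,1)$. For all measurable sets $G$ and $B$,
$$\mathbf P(\mathbf U\in G,\ \mathbf D\in B)\ge\{\mathbf P(\mathbf U\in G)\,\mathbf P(\mathbf D\in B)\}^{1/\epsilon}.$$

The third describes one coordinate of the hard instance. Here $\Theta$ is the true value, $Y$ is an observation, $D_{r+1}$ is the value of a good candidate, and $D_1,\dots,D_r$ are decoys.

**Lemma 11.** Let $0<\eta\le8^{-2^r}$. There are random variables $\Theta,D_1,\dots,D_{r+1}\in[0,1]$, $Y\in\{0,1\}$ and $Z_0,\dots,Z_r$ with the following structure:

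- $Z_0$ is constant, and $Z_{t-1}$ is a function of $Z_t$;
- $D_t$ is drawn from a kernel depending only on $Z_t$ for $t\le r$, and $D_{r+1}$ from one depending on $(Z_r,\Theta)$;
- given all other variables, $Y$ is Bernoulli with mean $1/4+\Theta/2$.

For some $\epsilon_1,\dots,\epsilon_r\in(0,1)$ and all $1\le t\le r$, they satisfy:

(a) $(Z_{t-1},Y,D_s)$ has the same law for all $s\in\{t,\dots,r+1\}$;

(b) $\mathcal L(D_t\mid Z_t,Y)\ge\epsilon_t\,\mathcal L(D_t\mid Z_{t-1},Y)$, and $\prod_t\epsilon_t^{-1}\le2\cdot10^4\,6^rr^2\eta^{-2}$;

(c) $\mathbf E|D_{r+1}-\Theta|\le\eta/50$;

(d) $\mathbf E\sup_v\mathbf P(|\Theta-v|\le2d_*\mid Z_r,Y)\le1/100$, where $d_*=\eta^{1-2^{-r}}/(480000\,r)$.

### A.2 Proofs

**Proof of Theorem 5.** Work on the event of Proposition 4. Put $A=2\Lambda(2\,\mathrm{opt}+\zeta_r)\ge h$ and $e_t=\|\bar f-g_t\|$. If $A>1$ the claim is trivial, so assume $A\le1$.

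Proposition 3, with $q$ a best candidate, gives $e_t^2\le A(h+e_{t-1}+e_t)$. Hence
$$e_t\le A+\sqrt{A(h+e_{t-1})}\le2A+\sqrt{Ae_{t-1}} .$$
Since $e_0\le1$, induction gives $e_t\le4A^{1-2^{-t}}$. Every candidate is bounded by $W$, so $\|f-\bar f\|\le\mathrm{opt}\le A\le A^{1-2^{-r}}$. The triangle inequality completes the proof. ∎

**Proof of Theorem 6.** The bounds on $R$ and on the width follow from the definitions. Write $\zeta=\zeta_R$, work on the event of Proposition 4, and fix any $q\in\mathcal Q$.

*The center.* Let $A=2\Lambda(2\,\mathrm{opt}+\zeta)\ge1/n$. Since $n^{2^{-r_1}}\le2$, the preceding proof gives $\|f-g\|\le10A$. Thus $h+\|q-g\|\le41\Lambda(\|f-q\|+\zeta)$. As $\beta\le1/60$, it follows that
$$\gamma(h+\|q-g\|)\le\beta(\|f-q\|+\zeta).\tag{4}$$

*One search.* Fix $\rho=i\beta$, and let
$$\ell(u)=u_+-\rho u=\max\{(1-\rho)u,-\rho u\}\ge\beta|u|.$$
Define
$$\Delta_t=(\mathbf 1\{q>\tau_t\}-\mathbf 1\{q_t>\tau_t\})(f-\tau_t).$$
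Then $\int\Delta_t\,\mathrm d\mu=E_{\tau_t}(q)-E_{\tau_t}(q_t)\le\zeta$.

We bound $\Delta_t$ from below in two ways. It can be negative only when $\tau_t$ lies between $f$ and $q$, so
$$\Delta_t\ge-|f-q|.\tag{5}$$
Next, $\Delta_t=(\mathbf 1\{q>\tau_t\}-\rho)\{(q-\tau_t)-(q-f)\}-s_t(f-\tau_t)$, so
$$\Delta_t\ge\ell(q-\tau_t)-\ell(q-f)-s_t(f-\tau_t).\tag{6}$$

At each $x$, weight (6) by $\omega_t$ and (5) by $1-\omega_t$, and sum over $t$. Apply Lemma 9 with $z=f(x)$. Because $\gamma\le\beta^2$, we have $\gamma|\tau_t-g|\le\gamma|q-g|+\beta\ell(q-\tau_t)$. Therefore
$$\sum_t\Delta_t\ge(1-\beta)\sum_t\omega_t\ell(q-\tau_t)-T\ell(q-f)-\gamma T(h+|q-g|)-5\beta T|f-q| .$$
By Jensen's inequality and Lemma 9(a),
$$\sum_t\omega_t\ell(q-\tau_t)\ge(1-5\beta)T\,\ell(q-f_i).$$
Taking the positive part in the definition of $f_i$ is harmless here, because $q\ge0$.

Both $q$ and $f$ are densities, so $\int\ell(q-f)\,\mathrm d\mu=\|f-q\|/2$. Integrating and using (4) gives
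$$\int(q-f_i)_+\,\mathrm d\mu-i\beta\,\xi_i=\int\ell(q-f_i)\,\mathrm d\mu\le B,\tag{7}$$
where
$$B=\frac{(\frac12+6\beta)\|f-q\|+(1+\beta)\zeta}{1-6\beta}.$$

*Normalization.* We claim that $\|q-\hat f\|\le2B/(1-\beta)$. Since $\hat f$ is a density, $\|q-\hat f\|=2\int(q-\hat f)_+=2\int(\hat f-q)_+$. Consider the three cases of Step 4.

- In the first, let $H=\int(q-f_1)_+\ge\xi_1$. By (7), $H\le B+\beta H$. Since $\hat f\ge f_1$, we have $\|q-\hat f\|\le2H$.
- In the second, let $H=\int(f_{J-1}-q)_+\ge|\xi_{J-1}|$. The left side of (7) equals $H-\beta|\xi_{J-1}|$, so $H\le B+\beta H$. Since $\hat f\le f_{J-1}$, we have $\|q-\hat f\|\le2H$.
- In the third, $\hat f=af_i+(1-a)f_{i+1}$, where $-a\xi_i=(1-a)\xi_{i+1}=:\xi\ge0$. Let $H=a\int(q-f_i)_++(1-a)\int(q-f_{i+1})_+\ge\xi$. Averaging (7) gives $H\le B+\beta\xi\le B+\beta H$. By convexity, $\|q-\hat f\|\le2H$.

This proves the claim. Since $\beta\le\alpha/60$,
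$$\|q-\hat f\|\le\frac{(1+12\beta)\|f-q\|+2(1+\beta)\zeta}{1-7\beta}\le\Big(1+\frac\alpha2\Big)\|f-q\|+3\zeta .$$
Now let $q$ be a best candidate. The first assertion follows from $\|f-\hat f\|\le\mathrm{opt}+\|q-\hat f\|$. The second follows from $\|f-\hat q\|\le\mathrm{opt}+2\|q-\hat f\|$. ∎

**Proof of Theorem 7.** We construct a random instance.

*The instance.* Divide $[0,1]$ into $K=50n^2$ equal cells. For $\theta\in[0,1]^K$, let $f_\theta$ equal $\frac12+\theta_c$ on the left half of cell $c$ and $\frac32-\theta_c$ on its right half. Each $f_\theta$ is a density, and
$$\|f_\theta-f_{\theta'}\|=K^{-1}\sum_c|\theta_c-\theta'_c|.$$
Attach to each cell an independent copy of $(\Theta,Y,Z_0,\dots,Z_r)$ from Lemma 11. Bold letters denote the resulting vectors. The target is $f=f_{\boldsymbol\Theta}$.

Put $\delta_0=1/(100kr)$ and $M_{r+1}=N_{r+1}=1$. For $t=r,\dots,1$, put
$$M_t=\big\lceil(N_{t+1}/\delta_0^3)^{1/\epsilon_t}\big\rceil,\qquad N_t=N_{t+1}+M_t .$$
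*Level $t$* consists of $M_t$ densities $f_{\mathbf D}$. All their coordinates are drawn conditionally independently, from the kernel of $D_t$ in the corresponding cell. The class $\mathcal Q$ lists levels $1,\dots,r+1$ in this order, and $N=N_1$.

We have $N_t\le3(N_{t+1}/\delta_0^3)^{1/\epsilon_t}$, and hence
$$\log(N_t/\delta_0^3)\le3\epsilon_t^{-1}\log(N_{t+1}/\delta_0^3).$$
By Lemma 11(b), $\log N=\mathcal O(18^rr^2\eta^{-2}\log(100kr))$. The stated size bound follows, because $18^rr^3=\mathcal O(32^r)$ and $2^r\le\log(1/\eta)$.

*The sample.* Draw $n$ independent uniform cells. On the first visit to cell $c$, choose its left half if $Y_c=1$ and its right half otherwise. On later visits, use fresh bits with the same conditional mean. Place each observation uniformly in the chosen half. Given $(f,\mathcal Q)$, this is an i.i.d. sample from $f$. With probability at least $0.99$, no cell is visited twice.

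*A restricted run.* Consider a second run of the procedure with the same seed and two changes. Every visit to cell $c$ uses $Y_c$, and the criteria of round $t$ are maximized over levels $1,\dots,t$ only.

Let $\mathcal F_t$ be generated by the seed, the visited cells, the positions within halves, $\mathbf Y$, $\mathbf Z_t$ and levels $1,\dots,t$. In the restricted run, the criteria of round $t$ are $\mathcal F_{t-1}$-measurable and the output is $\mathcal F_r$-measurable. Everything in $\mathcal F_t$ is generated from $(\mathbf Z_t,\mathbf Y)$ and independent randomness. For $\boldsymbol\Theta$, the later $\mathbf Z_s$ and the later levels, conditioning on $\mathcal F_t$ is thus the same as conditioning on $(\mathbf Z_t,\mathbf Y)$. In particular, the cells remain independent.

*The two runs agree.* Fix a criterion $\Phi$ of round $t$ of the restricted run, and condition on $\mathcal F_{t-1}$. By Lemma 11(a), the parameter vectors of all members of levels $t,\dots,r+1$ have the same conditional law $\nu$. Choose $z_0$ such that
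$$\nu\{\theta:\Phi(f_\theta)>z_0\}\le\delta_0/N_{t+1}\le\nu\{\theta:\Phi(f_\theta)\ge z_0\}.$$
By a union bound, with probability at least $1-\delta_0$ no member of a level beyond $t$ scores more than $z_0$.

Let $B=\{\theta:\Phi(f_\theta)\ge z_0\}$ and $p_0=(\delta_0^2/N_{t+1})^{1/\epsilon_t}$. Let $G$ be the set of values of $\mathbf Z_t$ under which a level-$t$ vector $\mathbf D$ falls in $B$ with probability less than $p_0$. Lemmas 10 and 11(b) give
$$p_0\ge\mathbf P(\mathbf Z_t\in G,\ \mathbf D\in B)\ge\{\mathbf P(\mathbf Z_t\in G)\,\delta_0/N_{t+1}\}^{1/\epsilon_t},$$
so $\mathbf P(\mathbf Z_t\in G)\le\delta_0$. When $\mathbf Z_t\notin G$, all of level $t$ misses $B$ with probability at most $e^{-M_tp_0}\le e^{-1/\delta_0}\le\delta_0$.

Hence, except with probability $3\delta_0$, the first maximizer of $\Phi$ in $\mathcal Q$ lies in levels $1,\dots,t$. There are at most $kr$ criteria. By induction on the round, the actual and restricted runs coincide with probability at least $1-0.01-0.03$.

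*The errors.* By Lemma 11(c) and Markov's inequality, $\mathrm{opt}\le\eta$ with probability at least $0.98$.

Let $\hat f$ be the output of the restricted run, and put
$$\hat\theta_c=\frac12+K\Big(\int_{\text{left half of }c}\hat f-\int_{\text{right half of }c}\hat f\Big).$$
Then $\|f-\hat f\|\ge K^{-1}\sum_c|\Theta_c-\hat\theta_c|$. Since $\hat\theta_c$ is $\mathcal F_r$-measurable, Lemma 11(d) gives $\mathbf P(|\Theta_c-\hat\theta_c|\le2d_*)\le0.01$. With probability at least $0.98$, this event occurs in at most half of the cells, and then $\|f-\hat f\|\ge d_*$.

Altogether, with probability at least $0.92$, we have $\mathrm{opt}\le\eta$ and the actual run has error at least $d_*$. Some realization of $(f,\mathcal Q)$ therefore has the asserted properties. ∎

**Proof of Corollary 8.** For attainability, apply Theorem 5 with $\delta=1/2$. Then $\zeta_r=\mathcal O(r\sqrt{\log(2|\mathcal Q|)/n})$. This gives sufficiency in (i), since (3) is trivial when the expression in braces exceeds one. For (ii), take $r=\lceil\log_2(\log n/\log\log n)\rceil$. The quantity $A\ge1/n$ from the proof of Theorem 5 then satisfies $A^{-2^{-r}}\le\log n$. The resulting factor in (3) is $\mathcal O(r\log^2n)$, which is at most $\log^3n$ for large $n$.

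For the converse, take $\eta=n^{-1/5}$ and $k=n$. If $\eta>8^{-2^r}$, then already $r\ge\log_2\log n-\mathcal O(1)$. Otherwise Theorem 7 applies, and $\sqrt{\log(2N)/n}=\mathcal O(n^{-3/10}\log^3n)$ is at most $\eta$ for large $n$. So (3) forces
$$\frac cr\,\eta^{1-2^{-r}}\le(\log n)^p(2\eta)^\sigma .$$
For fixed $r$, letting $n\to\infty$ gives $\sigma\le1-2^{-r}$. For $\sigma=1$, taking logarithms gives $2^{-r}\log n=\mathcal O(\log\log n)$. ∎

## Appendix B. Discussion and remarks

### B.1 The source of the lower bound

The instances of Theorem 7 have bounded likelihood ratios, and a single least squares fit is asymptotically optimal for them in $L_2$. The difficulty comes from the $L_1$ loss. The good candidate makes rare, large errors, while a decoy makes small errors almost everywhere. A comparison of the two reveals which is better. Viewed one at a time, however, they have the same joint law with the sample. After a decoy has been returned, the same situation recurs at a finer scale.

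### B.2 Scope of the results

We count maximizations and make no claim about the time needed to carry them out. The criteria are generally not concave, and their integrals with respect to $\mu$ are taken to be exact. The statistical term in Theorem 6 exceeds the usual $\sqrt{V/n}$ by a factor of about $\sqrt R$, because of sample splitting. Theorem 7 shows that the number of rounds has optimal order whenever $3/2\le W\le n^{\mathcal O(1)}$. It does not address the dependence on much larger $W$.

## Appendix C. Auxiliary proofs

### C.1 Proof of Proposition 3

For $u,v\in[-W,W]$, the integral in (2) satisfies
$$\frac{(u-v)^2}{2(h+|u|+|u-v|)}\le d(u,v)\le|u-v|\,|\lambda(u)-\lambda(v)|\le2\Lambda|u-v|.\tag{8}$$
By (2), up to a term that does not depend on $q$,
$$L_g(q)=-\int d(\bar f-g,q-g)\,\mathrm d\mu+\int(f-\bar f)\,\lambda(q-g)\,\mathrm d\mu .$$
Since $q\le W$, we have $|f-q|=|\bar f-q|+(f-\bar f)$. The hypothesis and the upper bound in (8) give
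$$\int d(\bar f-g,\hat q-g)\,\mathrm d\mu\le2\Lambda\|\bar f-q\|+2\Lambda\|f-\bar f\|+\Lambda\zeta=\Lambda(2\|f-q\|+\zeta).$$
The lower bound in (8) and the Cauchy–Schwarz inequality give
$$\|\bar f-\hat q\|^2\le2\big(h+\|\bar f-g\|+\|\bar f-\hat q\|\big)\int d(\bar f-g,\hat q-g)\,\mathrm d\mu .$$
Combining the last two displays proves the claim. ∎

### C.2 Proof of Proposition 4

Condition on the earlier blocks, and let $n_0=\lfloor n/R\rfloor\ge n/(2R)$. For fixed $\tau$, the sets $\{q>\tau\}$, $q\in\mathcal Q$, have VC dimension at most $V$. By Lemma 12,
$$\mathbf E\max_q|E_\tau(q;P_t)-E_\tau(q)|\le C\sqrt{(V+1)/n_0}.$$
We also have
$$\frac{\lambda(q-g)+\Lambda}{2\Lambda}=\frac1{2\Lambda}\int_{-\Lambda}^{\Lambda}\mathbf 1\{q>g+\lambda^{-1}(y)\}\,\mathrm dy .$$
By Fubini's theorem, the same bound holds for the deviations of $L_g/(2\Lambda)$.

Changing one observation changes either maximal deviation by at most $1/n_0$. By Lemma 13, if $C_0$ is large enough, each is at most $\zeta_R/4$ except with probability $\delta/R^2$. An empirical maximizer loses at most twice the maximal deviation. A union bound over at most $R^2$ criteria completes the proof. ∎

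### C.3 Proof of Lemma 9

Fix $x$, and let $\rho_0=\min(\rho,1-\rho)\ge\beta$. Then $\rho_0\le|s_t|\le1$ and $S\ge\beta T$. Let $\nu_+$ and $\nu_-$ be the measures that place mass $|s_t|$ at $y_t$ for the rounds with $s_t>0$ and $s_t<0$, respectively. Put
$$F(y)=\nu_+((y,\infty))+\nu_-((-\infty,y)).$$

Because $y_t$ is a median, each $w_t$ is a probability density on $I$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence, for $y\notin\{y_1,\dots,y_T\}$,
$$\log\{|I|\,w_{T+1}(y)\}\ge\beta\{S-2F(y)\}-\beta^2S .$$
If $F(y)\le j$, the right side is at least $\beta^2S\ge\beta^3T$. Since $|I|\le4\Lambda$, the choice of $T$ gives
$$\operatorname{Leb}\{y\in I:F(y)\le j\}\le4\Lambda e^{-\beta^3T}\le\gamma<1.\tag{9}$$

If $s_t<0$, then $\tau_t\ge q_t\ge0$, so $y_t\ge-\Lambda$. Thus $F\le\nu_+(\mathbb R)$ on $[-\Lambda-1,-\Lambda)$, and (9) forces $\nu_+(\mathbb R)>j$. If $s_t>0$, then $\tau_t<W$, so $y_t<\Lambda$. The same argument on $(\Lambda,\Lambda+1]$ gives $\nu_-(\mathbb R)>j$.

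(a) We have $\nu_+(\mathbb R)\le(1-\rho)T$ and $\nu_-(\mathbb R)\le\rho T$, so $(1/2-\beta)S\le\rho_0T$. The discarded mass is $S-2j=2\beta S$. Therefore
$$\sum_t(1-\omega_t)\le\frac{2\beta S}{\rho_0}\le\frac{2\beta T}{1/2-\beta}\le5\beta T .$$

(b) For $a\in(0,j)$, let $u(a)$ be the location of $\nu_+$ at cumulative mass $a$, counted from the right. Let $v(a)$ be the location of $\nu_-$ at cumulative mass $j-a$, counted from the left. If $u(a)<y<v(a)$, then $F(y)\le a+(j-a)=j$. By (9), $v(a)-u(a)\le\gamma$.

The retained positive and negative masses are equal, so $\sum_t\omega_ts_t=0$. Consequently,
$$\sum_t\omega_ts_t(z-\tau_t)=\int_0^j\{\lambda^{-1}(v(a))-\lambda^{-1}(u(a))\}\,\mathrm da .$$
The derivative of $\lambda^{-1}$ is $h+|\lambda^{-1}|$, and on an interval it is largest at an endpoint. The integrand is therefore at most
$$\gamma\{h+|\lambda^{-1}(u(a))|\}+\gamma\{h+|\lambda^{-1}(v(a))|\}.$$
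This integrates to $\gamma\sum_t\omega_t|s_t|(h+|\tau_t-g|)$, and $|s_t|\le1$. ∎

### C.4 Proof of Lemma 10

For $a\neq0$, write $\|\varphi\|_a=(\mathbf E\varphi^a)^{1/a}$. We prove that, for bounded nonnegative $\varphi$ and $\psi$,
$$\mathbf E[\varphi(\mathbf U)\psi(\mathbf D)]\ge\|\varphi(\mathbf U)\|_\epsilon\,\|\psi(\mathbf D)\|_\epsilon.\tag{10}$$
Taking indicators gives the lemma. It suffices to treat $K=1$, since the general case follows by integrating out one pair at a time.

We may assume $\mathbf E\psi(D)=1$. Let $\epsilon'=-\epsilon/(1-\epsilon)$ and $\Psi=\mathbf E[\psi(D)\mid U]$. The reverse Hölder inequality gives $\mathbf E[\varphi\Psi]\ge\|\varphi\|_\epsilon\|\Psi\|_{\epsilon'}$. It remains to show that $\|\Psi\|_{\epsilon'}\ge\|\psi\|_\epsilon$.

By hypothesis, $\Psi=\epsilon+(1-\epsilon)\mathsf K\psi$, where $\mathsf K$ is a Markov kernel carrying $\mathcal L(U)$ to $\mathcal L(D)$. Put $H(y)=\epsilon+(1-\epsilon)y$. Jensen's inequality gives $\mathbf E\Psi^{\epsilon'}\le\mathbf EH(\psi)^{\epsilon'}$. Now consider
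$$\phi(y)=\frac{H(y)^{\epsilon'}-1}{\epsilon'}-\frac{y^\epsilon-1}{\epsilon}+\epsilon(y-1).$$
We have $\phi(1)=\phi'(1)=0$. Since $H(y)\ge y^{1-\epsilon}$,
$$\phi''(y)=(1-\epsilon)\big\{y^{-(2-\epsilon)}-H(y)^{-(2-\epsilon)/(1-\epsilon)}\big\}\ge0 .$$
Thus $\phi\ge0$ on $[0,\infty)$. Using $\log z\le z-1$ and $\epsilon'<0$, we conclude that
$$\log\|\Psi\|_{\epsilon'}\ge\frac{\mathbf EH(\psi)^{\epsilon'}-1}{\epsilon'}\ge\frac{\mathbf E\psi^\epsilon-1}{\epsilon}\ge\log\|\psi\|_\epsilon .$$
This proves (10). ∎

### C.5 Proof of Lemma 11

*Scales.* Put $\kappa=\eta/(100r)$, $m_0=2$ and $m_t=\lceil\sqrt{m_{t-1}}/\kappa\rceil$ for $1\le t\le r$. Put $m_{r+1}=\infty$ and $b_t=m_{t-1}/m_t$, so that $b_{r+1}=0$. By induction, for $1\le t\le r$,
$$m_t\le4\kappa^{-2(1-2^{-t})},\qquad b_t\le\kappa\sqrt{m_{t-1}}\le2\kappa^{2^{1-t}}\le2\cdot64^{-(r-t+1)}.\tag{11}$$
In particular, $(m_t)$ is increasing and $\sum_tb_t\le2/63$.

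*Posterior draws.* Let $\Theta$ be uniform on $[0,1]$, and toss a coin with bias $\Theta$ repeatedly. Let $Z_t$ be the first $m_t-2$ tosses. The law $\pi_t=\mathcal L(\Theta\mid Z_t)$ is a beta law with mean $\bar\Theta_t=(1+\text{number of heads})/m_t$. For $t\le r$, draw $U_t$ from $\pi_t$ with fresh randomness. Put $U_{r+1}=\Theta$.

*Random indices.* For $1\le t\le r$, define $a_t\in[0,b_t]$ by
$$\frac1{m_t}=\frac{a_t}{m_{t-1}}+\frac{1-a_t}{m_{t+1}}.\tag{12}$$
Independently of everything else, generate indices $\iota_1,\dots,\iota_{r+1}$. Let $\iota_1=0$ with probability $b_1$, and $\iota_1=1$ otherwise. If $\iota_t<t$, let $\iota_{t+1}=\iota_t$. If $\iota_t=t$, let
$$\iota_{t+1}=\begin{cases}t&\text{with probability }b_{t+1},\\ t-1&\text{with probability }(1-b_{t+1})a_t,\\ t+1&\text{with probability }(1-b_{t+1})(1-a_t).\end{cases}$$
Set $D_t=U_{\iota_t}$, and draw $Y$ as in the statement. Since $\iota_t\le t$, the variables have the required structure.

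(a) Fix $t\le r$. For $s\ge t-1$, let $\Gamma_s$ be the law of $(Z_{t-1},Y,U_s)$. For $s\le r$, the pair $(Z_s,U_s)$ has the law of $(Z_s,\Theta)$. So the law of $(Z_{t-1},U_s)$ does not depend on $s$, and
$$\mathbf E[\Theta\mid Z_{t-1},U_s]=\mathbf E[\bar\Theta_s\mid Z_{t-1},U_s]=U_s+\frac{m_{t-1}}{m_s}(\bar\Theta_{t-1}-U_s).$$
The law of the pair and the final formula are also valid for $s=r+1$.

The conditional mean of $Y$ is affine in $\Theta$, so $\Gamma_s$ is an affine function of $1/m_s$. By (12),
$$\Gamma_t=a_t\Gamma_{t-1}+(1-a_t)\Gamma_{t+1}.$$
The transition from $\iota_t$ to $\iota_{t+1}$ therefore preserves the law of the triple: $(Z_{t-1},Y,D_t)$ and $(Z_{t-1},Y,D_{t+1})$ are equal in law. Applying this at each $s$ with $t\le s\le r$ proves (a), because $Z_{t-1}$ is a function of $Z_{s-1}$.

(b) We have $\mathbf P(\iota_t=t)\ge1-2\sum_sb_s\ge1/2$ for all $t$. Hence $\mathbf P(\iota_t=t-1)\ge b_t/2$ for $1\le t\le r$. Moreover,
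$$\mathcal L(D_t\mid Z_t,Y)=\sum_{s\le t}\mathbf P(\iota_t=s)\,\pi_s,$$
$$\mathcal L(D_t\mid Z_{t-1})=\sum_{s\le t-2}\mathbf P(\iota_t=s)\,\pi_s+\mathbf P(\iota_t\ge t-1)\,\pi_{t-1}.$$
The first measure dominates $b_t/2$ times the second. The likelihood of $Y$ lies in $[1/4,3/4]$, so Bayes' formula gives $\mathcal L(D_t\mid Z_{t-1},Y)\le3\,\mathcal L(D_t\mid Z_{t-1})$. We may thus take $\epsilon_t=b_t/6$. By (11),
$$\prod_t\epsilon_t^{-1}=6^rm_r/2\le2\cdot6^r\kappa^{-2}.$$

(c) The variance of $\pi_s$ is at most $1/(4m_s)$, so $\mathbf E|U_s-\Theta|\le m_s^{-1/2}$. Also $\mathbf P(\iota_{r+1}=r)=0$, and $\mathbf P(\iota_{r+1}=s)\le b_{s+1}+a_{s+1}\le2b_{s+1}$ for $s<r$. Hence
$$\mathbf E|D_{r+1}-\Theta|\le2\sum_{s=0}^{r-1}\frac{\sqrt{m_s}}{m_{s+1}}\le2r\kappa=\frac\eta{50}.$$

(d) Let $m=m_r-2$. The number of heads in $Z_r$ is uniform on $\{0,\dots,m\}$. By Stirling's bounds, the expected maximum of the density of $\pi_r$ is
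$$\sum_{i=0}^m\binom mi\Big(\frac im\Big)^i\Big(1-\frac im\Big)^{m-i}\le2+\sum_{i=1}^{m-1}\sqrt{\frac{m}{2\pi i(m-i)}}\le2+\sqrt{\frac{\pi m}2}\le2\sqrt{m_r}.$$
Conditioning on $Y$ multiplies the density by at most $3$. The expectation in (d) is therefore at most $24d_*\sqrt{m_r}$. By (11), $\sqrt{m_r}\le200\,r\,\eta^{-(1-2^{-r})}$, which gives the bound $1/100$. ∎

## Appendix D. Technical results

**Lemma 12** (see Devroye and Lugosi, 2001, Chs. 3–4). Let $\mathcal A$ be a finite class of measurable sets with VC dimension at most $V$, and let $\hat P$ be the empirical measure of $m$ independent draws from $P$. For an absolute constant $C$,
$$\mathbf E\max_{A\in\mathcal A}|\hat P(A)-P(A)|\le C\sqrt{(V+1)/m}.$$

**Lemma 13** (McDiarmid, 1989). Let $Z$ be a function of $m$ independent random variables that changes by at most $1/m$ when any one of them is changed. For all $u>0$,
$$\mathbf P(Z\ge\mathbf EZ+u)\le e^{-2mu^2}.$$
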